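\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\softmax}{\mathrm{Softmax}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Diffeomixtures with Many Normal Components:\\ Dimension-free cubature and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

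\begin{document}
\maketitle

\begin{abstract}
A diffeomixture replaces an integral over noisy softmax weights by a sum over $N$ points of a simplex. The original scheme uses exponentially many points in the number of components. We study the best total variation error that is uniform in that number, for Normal components with identity covariance and bounded means, and for points chosen without knowledge of the means. With Normal noise at any fixed scale, it is $N^{-1+o(1)}$. This rate is attained by equally weighted points that depend smoothly on the parameters, and no choice of weights improves it. With Gumbel or logistic noise at inverse temperature $\sigma<1$, the best equal-weight error is $N^{-(1-\sigma)+o(1)}$. For $\sigma\geq1$, no rule has a polynomial dimension-free rate. Pushforwards of fixed point sets have no dimension-free convergence for any continuous noise. The upper bounds are asymptotic existence results.
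\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $U_1,\ldots,U_M$ be i.i.d.\ noise variables with density $g$. For logits $\pi\in\R^M$, a scale $\sigma>0$ and means $\mu_1,\ldots,\mu_M\in\R^d$, consider the compound distribution
\begin{align}
\label{eq:compound}
p(x):=\E\, p(x\,|\,Z),\quad Z:=\softmax(\sigma\pi+\sigma U),\quad
p(x\,|\,z):=\calN\Big(x;\sum_m z_m\mu_m,\,I_d\Big).
\end{align}
Normal noise makes $Z$ softmax-normal. Gumbel noise gives the Gumbel-softmax distribution at temperature $1/\sigma$~\cite{jang,maddison}. Since $p$ is intractable, Dillon and Langmore~\cite{DL} replace it by the quadrature compound (QC)
\begin{align}
\label{eq:qc}
q_N(x):=\sum_{n=1}^N w_n\,p(x\,|\,z^{(n)}),
\end{align}
whose points and weights are built from the law of $Z$ alone. When the weights are independent of $(\pi,\sigma)$ and the points are smooth in $(\pi,\sigma)$, samples from $q_N$ are reparameterizable, and $q_N$ is called a \emph{diffeomixture}.

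For more than two components, the scheme in~\cite[section 6.3]{DL} pushes a product grid through the softmax. It is shown to converge, with no rate. The authors note that the number of points is a priori exponential in $M$, and leave higher dimensional quadrature to later work. We ask how far this dependence on $M$ can be reduced.

Several lines of work bear on the question. Ma, Wu and Yang~\cite{MWY} determine, up to constants, how many atoms are needed to approximate several classes of Normal location mixtures on the line. Applied to \eqref{eq:compound}, their atoms and weights would depend on both $\mu$ and $\pi$. Klebanov and Sullivan~\cite{KS} transport quasi-Monte Carlo points to a given mixture. Monte Carlo has the dimension-free rate $N^{-1/2}$ for each fixed $\pi$ and fixed bounded means. Quasi-Monte Carlo has the dimension-free rate $N^{-1+\eps}$ when the importance of the variables is given by a fixed summable sequence of product weights~\cite{SW,HN,DP}. Recent work uses medians of randomized rules to avoid knowing that sequence~\cite{GSM,Pan}, and treats unbounded domains~\cite{POH}. In \eqref{eq:compound}, however, the importance of $U_m$ is governed by $e^{\sigma\pi_m}$, which has no prescribed order or decay. Also, a QC must be a single positive rule that serves all means and moves smoothly with $\pi$. We know of no earlier dimension-free rate under these requirements.

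Our contribution is to remove the dependence on $M$ when the means are bounded and $e^{\sigma U_1}$ has a finite moment of order $\tau>1$. We construct a diffeomixture with equal weights whose total variation error is $O(N^{-\theta})$, for any $\theta<1-1/\tau$, uniformly in $M$, $d$, $\pi$ and the means. Three lower bounds show how far this can be taken. For Normal noise, the resulting exponent $1$ is optimal among all rules. For Gumbel noise, the exponent $1-\sigma$ is optimal among equal-weight rules, and the condition $\sigma<1$ is necessary for any rule to have a polynomial rate. Finally, no pushforward of a fixed point set converges uniformly in $M$ and $\pi$. So the product grid cannot be repaired by substituting a better fixed point set.

Section~\ref{sec:main} defines the error and states the rates. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:poisson} reduces the upper bound to a statement about Poisson compounds. Section~\ref{sec:construction}, the longest, builds the scheme, proves its convergence and compares the results.

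\section{Dimension-Free Quadrature Compounds}
\label{sec:main}

We write $|\cdot|$ for the $\ell^1$ norm, $\Delta_M:=\{z\in\R_+^M:|z|=1\}$ for the simplex, and $\nu_{\pi,\sigma}$ for the law of $Z$. Always $M\geq2$, and $W_m:=e^{\sigma U_m}$. The softmax in~\cite{DL} is centered, which amounts to setting $\pi_M=U_M=0$. All statements and proofs below hold with or without centering.

\begin{definition}[Error of a rule]
An \emph{$N$-point rule} is a probability measure $\hat\nu=\sum_{n=1}^N w_n\delta_{z^{(n)}}$ on $\Delta_M$. Its error $\err_R(\nu_{\pi,\sigma},\hat\nu)$ is the supremum of $\TV(p,q_N):=\frac12\int|p-q_N|$ over all $d\geq1$ and all means with $\|\mu_m\|_2\leq R$.
\end{definition}

\begin{theorem}[A dimension-free diffeomixture]
\label{thm:upper}
Let $\sigma_0>0$ and $\tau>1$ satisfy $\E e^{\tau\sigma_0U_1}<\infty$, and let $0<\theta<1-1/\tau$. For all $M$ and $N$ there are $C^\infty$ maps $z^{(1)},\ldots,z^{(N)}:\R^M\times(0,\sigma_0]\to\Delta_M$ such that
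\begin{align*}
\err_R\Big(\nu_{\pi,\sigma},\ \frac1N\sum_{n=1}^N\delta_{z^{(n)}(\pi,\sigma)}\Big)\leq CN^{-\theta}
\end{align*}
for all $\pi\in\R^M$, $\sigma\in(0,\sigma_0]$ and $R>0$. The constant $C$ depends only on $g,\sigma_0,\tau,\theta$ and $R$.
\end{theorem}

The proof is in section~\ref{sec:construction}. To describe its sharpness we compare two classes of rules.

\begin{definition}[Dimension-free errors]
For fixed $g$, $\sigma$ and $R\geq1$, set
\begin{align*}
e_N^{\rm any}&:=\sup_M\ \sup_\pi\ \inf_{\hat\nu}\ \err_R(\nu_{\pi,\sigma},\hat\nu),\\
e_N^{\rm eq}&:=\sup_M\ \inf_{z^{(1)},\ldots,z^{(N)}}\ \sup_\pi\ \err_R\Big(\nu_{\pi,\sigma},\frac1N\sum_n\delta_{z^{(n)}(\pi)}\Big).
\end{align*}
The first infimum is over all $N$-point rules, and the second is over $C^\infty$ maps of $\pi$ into $\Delta_M$. Thus $e_N^{\rm any}\leq e_N^{\rm eq}$.
\end{definition}

We say the noise has an \emph{exponential tail} if $e^{u}\,\Prob[U_1>u]$ lies between two positive constants for $u\geq0$. Standard Gumbel, logistic and Laplace noise are examples.

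\begin{corollary}[Optimal exponents]
\label{cor:main}
Fix $\sigma>0$ and $R\geq1$.
\begin{enumerate}
\item For Normal noise, $e_N^{\rm any}=N^{-1+o(1)}$ and $e_N^{\rm eq}=N^{-1+o(1)}$.
\item For noise with an exponential tail and $\sigma<1$, $e_N^{\rm eq}=N^{-(1-\sigma)+o(1)}$.
\item For noise with an exponential tail, $e_N^{\rm any}\geq c/\log(2N)$ if $\sigma=1$, and $e_N^{\rm any}\geq c$ if $\sigma>1$, where $c=c(g,\sigma)>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use theorem~\ref{thm:upper} with $\sigma_0=\sigma$, letting $\tau\to\infty$ in part 1 and $\tau\uparrow1/\sigma$ in part 2. The lower bounds are theorems~\ref{thm:any} and~\ref{thm:equal}.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

All three lower bounds hold already for $d=1$ and $\mu\in[-1,1]^M$, which we assume in this section. Positive constants $c,c',C$ may depend on $g$, $\sigma$ and any fixed exponents, but not on $M$ or $N$.

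Write $\nu=\nu_{\pi,\sigma}$. The Hermite polynomial $H_j$ satisfies $\int H_j(x)\calN(x;v,1)\dd x=v^j$, and each moment of $p$ and $q_N$ is bounded by a constant. H\"older's inequality therefore gives, for $0<\beta<1$,
\begin{align}
\label{eq:hermite}
\Big|\int\langle\mu,z\rangle^j\dd(\nu-\hat\nu)\Big|=\Big|\int H_j\,(p-q_N)\Big|\leq C_{j,\beta}\,\TV(p,q_N)^\beta .
\end{align}
We also need the chance that one component takes most of the weight. Its three regimes are familiar from Schweinsberg's study of coalescents~\cite{Schweinsberg}.

\begin{proposition}
\label{prop:spike}
Suppose the noise has an exponential tail and $\pi=0$. Let $s_M$ equal $M$, $M\log M$ or $M^\sigma$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. Then $\Prob[Z_1\geq3/4]\geq c\,s_M^{-1/\sigma}$. If $\sigma<1$ and $j>1/\sigma$, then $\E Z_1^j\leq CM^{-1/\sigma}$.
\end{proposition}
\begin{proof}
For $w\geq1$, $\Prob[W_1>w]$ is of order $w^{-1/\sigma}$. Let $S:=\sum_{m\geq2}W_m$. Then
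\[
\Prob[S>u]\leq u^{-1}\sum_{m\geq2}\E\min(W_m,u).
\]
For $u\geq 2$, the summands are $O(1)$, $O(\log u)$ and $O(u^{1-1/\sigma})$ in the three regimes. Hence $\Prob[S\leq Cs_M]\geq1/2$ for a large constant $C$. Together with the independent event $W_1>3Cs_M$, this forces $Z_1\geq3/4$, which proves the first claim.

For small $c'$ we have $\Prob[S<c'M]\leq e^{c'M}\prod_{m\geq2}\E e^{-W_m}\leq e^{-c'M}$. Off this event, $Z_1\leq\min(1,W_1/(c'M))$. The $j$th moment of this minimum is $O(M^{-1/\sigma})$ when $j>1/\sigma$.
\end{proof}

\subsection{Arbitrary weights}

Here we choose means that the rule cannot distinguish from zero.

\begin{theorem}
\label{thm:any}
Let $M=4N+1$ and $\pi=0$. For every $N$-point rule there is $\mu\in[-1,1]^M$ with
\[
\TV(p,q_N)\geq\tfrac18\,N\,\E(Z_1-Z_2)^2 .
\]
The right side is at least $c/N$ if $\E W_1<\infty$. For noise with an exponential tail, it is at least $cN^{1-1/\sigma}$, $c/\log(2N)$ or $c$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$.
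\end{theorem}
\begin{proof}
Let $v$ be an extreme point of the nonempty polytope
\[
\Big\{v\in[-1,1]^{2N}:\ \sum_i v_i\big(z^{(n)}_{2i-1}-z^{(n)}_{2i}\big)=0\ \text{ for } n=1,\ldots,N\Big\}.
\]
There are only $N$ equations, so at least $N$ coordinates of $v$ are $\pm1$. Set $\mu_{2i-1}=v_i$, $\mu_{2i}=-v_i$ and $\mu_M=0$. Then $q_N$ is standard Normal.

Let $\xi:=\langle\mu,Z\rangle\in[-1,1]$. Swapping $U_{2i-1}$ with $U_{2i}$ shows that the differences $Z_{2i-1}-Z_{2i}$ are orthogonal in $L^2$. Thus $\E\xi^2\geq N\E(Z_1-Z_2)^2$, and
\[
2\,\TV(p,q_N)\geq\int\cos(x)\,(q_N-p)\dd x=e^{-1/2}\,\E(1-\cos\xi)\geq\tfrac14\E\xi^2 .
\]
If $\E W_1<\infty$, Jensen's inequality conditional on $(W_1,W_2)$ gives
\[
\E(Z_1-Z_2)^2\geq\E\frac{(W_1-W_2)^2}{(W_1+W_2+CN)^2}\geq\frac c{N^2}.
\]
The other bounds follow from proposition~\ref{prop:spike}, since $Z_1\geq3/4$ implies $Z_1-Z_2\geq1/2$.
\end{proof}

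\subsection{Equal weights}

A point of weight $1/N$ is too heavy to represent a much rarer event. This is the idea behind Bernstein's lower bound for equal-weight quadrature (see~\cite{GP}). We apply it to each component and add up the errors.

\begin{theorem}
\label{thm:equal}
Suppose the noise has an exponential tail, $\sigma<1$ and $\theta>1-\sigma$. For each $N$ there is $M\leq CN^\sigma$ such that, at $\pi=0$, every $N$-point rule with weights $1/N$ has $\TV(p,q_N)\geq cN^{-\theta}$ for some $\mu\in[-1,1]^M$.
\end{theorem}
\begin{proof}
Fix an integer $k>1/\sigma$ and write $\eps:=M^{-1/\sigma}$. By proposition~\ref{prop:spike}, there are positive constants with
\[
c_1\eps\leq\E Z_m^{2k}\leq\E Z_m^k\leq c_2\eps,\qquad m<M.
\]
Let $M\geq2$ be the least integer with $8c_2^2N\eps\leq c_1$. It is of order $N^\sigma$.

Equal weights give $\int z_m^{2k}\dd\hat\nu\leq N\big(\int z_m^k\dd\hat\nu\big)^2$. So for each $m<M$, either $\int z_m^k\dd\hat\nu>2c_2\eps$, or $\int z_m^{2k}\dd\hat\nu\leq4c_2^2N\eps^2\leq c_1\eps/2$. One of these alternatives holds on a set $A$ of at least $(M-1)/2$ indices. For the corresponding $j\in\{k,2k\}$,
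\begin{align}
\label{eq:powersum}
\Big|\int\sum_{m\in A}z_m^j\dd(\nu-\hat\nu)\Big|\geq\frac{(M-1)c_1\eps}4\geq cN^{\sigma-1}.
\end{align}
Let $\zeta_m$ be independent uniform $j$th roots of unity for $m\in A$, and let $\zeta_m=0$ otherwise. Expanding the powers shows that
\[
\sum_{m\in A}z_m^j=\E\Big(\sum_m\zeta_mz_m\Big)^j
=\frac{2^j}{2\pi}\,\E\int_0^{2\pi}e^{\mathrm ij\phi}\,\big\langle\mathrm{Re}(e^{-\mathrm i\phi}\zeta),z\big\rangle^j\dd\phi .
\]
By \eqref{eq:powersum}, some $\mu=\mathrm{Re}(e^{-\mathrm i\phi}\zeta)\in[-1,1]^M$ makes the left side of \eqref{eq:hermite} at least $c'N^{\sigma-1}$. Now take $\beta=(1-\sigma)/\theta$.
\end{proof}

\subsection{Pushforwards of fixed points}

The pushforward schemes of~\cite[section 6.4]{DL} take $z^{(n)}=\softmax(\sigma\pi+\sigma u^{(n)})$, with $u^{(n)}\in\R^M$ independent of $\pi$. We allow their weights to depend on $\pi$.

\begin{theorem}
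\label{thm:push}
For every noise density $g$ and every $\sigma>0$ there is $c>0$ with the following property. For each $N$ and all sufficiently large $M$, every $N$-point pushforward scheme has $\TV(p,q_N)\geq c$ for some $\pi$ and some $\mu\in[-1,1]^M$.
\end{theorem}
\begin{proof}
Let $f(v):=v(1-v)(2v-1)^2$ and $\delta:=\frac13\E f(\mathrm{Sigmoid}(\sigma U_1-\sigma U_2))$, where $U_1,U_2$ are independent with density $g$. Then $0<\delta<1$. Partition $\R$ into the two rays forming $\{|a|\geq1/\delta\}$ and finitely many intervals of length at most $\delta$. Color each pair $l<m$ of indices below $M$ by the list of parts containing $\sigma(u^{(n)}_l-u^{(n)}_m)$, $n=1,\ldots,N$.

For large $M$, Ramsey's theorem gives a monochromatic triple $l<m<m'$. Put $a_n:=\sigma(u^{(n)}_l-u^{(n)}_m)$ and $a_n':=\sigma(u^{(n)}_m-u^{(n)}_{m'})$. The numbers $a_n$, $a_n'$ and $a_n+a_n'$ lie in the same part, so $|a_n|\leq\delta$ or $|a_n|\geq1/\delta$. In both cases $f(\mathrm{Sigmoid}(a_n))\leq\delta$.

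Let $\pi_l=\pi_m\to\infty$ with the other logits zero. Then $\int f(z_l)\dd\nu\to3\delta$, while $\limsup\int f(z_l)\dd\hat\nu\leq\delta$. Apply \eqref{eq:hermite} to the monomials of $f$, with $\mu$ the $l$th unit vector.
\end{proof}

\section{Reduction to Poisson Compounds}
\label{sec:poisson}

Here we remove first the means, and then the normalization in the softmax. For laws $\nu,\nu'$ on $\Delta_M$, set
\[
\dist_k(\nu,\nu'):=\Big|\int z^{\otimes k}\dd(\nu-\nu')\Big|=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\Big|\int z^\alpha\dd(\nu-\nu')\Big| .
\]
We use the same notation for random vectors with these laws. This is the $\ell^1$ distance between the laws of $k$ categorical draws from a shared random $z$. It is therefore at most $2$, is nondecreasing in $k$, and does not increase when categories are merged. For any coupling,
\begin{align}
\label{eq:coupling}
\dist_k(Z,Z')\leq k\,\E|Z-Z'| .
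\end{align}

The first reduction is the usual moment comparison for Normal mixtures (compare~\cite[lemma 1]{MWY}).

\begin{proposition}
\label{prop:moments}
For every $k\geq1$, $\err_R(\nu,\hat\nu)\leq e^{R^2/2}\big(\dist_k(\nu,\hat\nu)+R^k/\sqrt{k!}\big)$.
\end{proposition}
\begin{proof}
Let $v(z):=\sum_mz_m\mu_m$, and let $\varphi$ be the standard Normal density on $\R^d$. Since $\int\varphi(x-v)\varphi(x-v')/\varphi(x)\dd x=e^{\langle v,v'\rangle}$, Cauchy--Schwarz gives
\[
4\,\TV(p,q_N)^2\leq\int\frac{(p-q_N)^2}{\varphi}
=\sum_{j\geq1}\frac1{j!}\Big\|\int v(z)^{\otimes j}\dd(\nu-\hat\nu)\Big\|_2^2
\leq\sum_{j\geq1}\frac{R^{2j}}{j!}\dist_j(\nu,\hat\nu)^2 .
\]
The terms with $j\leq k$ total at most $e^{R^2}\dist_k(\nu,\hat\nu)^2$. The others total at most $4e^{R^2}R^{2k}/k!$.
\end{proof}

The second reduction uses an auxiliary Gamma variable, as in the theory of normalized random measures~\cite{JLP}. Let $\Poi(u):=(e^{-u}u^n/n!)_{n\geq0}$. For a nonnegative vector $y$, define
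\[
\calP(y):=\Big(\prod_m\frac{e^{-y_m}y_m^{\alpha_m}}{\alpha_m!}\Big)_{|\alpha|\leq k}.
\]
Then $|\calP(y)|\leq1$, and $\calP(y,y')$ consists of some of the entries of $\calP(y)\otimes\calP(y')$.

\begin{proposition}
\label{prop:poisson}
For random vectors $Y,Y'$ in $(0,\infty)^M$ and $0<t_0<T$,
\begin{align*}
\dist_k\Big(\frac Y{|Y|},\frac{Y'}{|Y'|}\Big)&\leq2k\log(T/t_0)\sup_{0\leq t\leq T}\big|\E\calP(tY)-\E\calP(tY')\big|\\
&\qquad+2t_0\,\E|Y|+2^{k+1}\,\E e^{-T|Y|/2}.
\end{align*}
\end{proposition}
\begin{proof}
For $|\alpha|=k$ we have $\int_0^\infty(k/t)\calP_\alpha(ty)\dd t=(k!/\alpha!)(y/|y|)^\alpha$. Hence $f(t,\alpha):=(k/t)\E\calP_\alpha(tY)$ is a probability density on $(0,\infty)\times\{|\alpha|=k\}$. Its $t$-marginal is the law of $G/|Y|$, where $G$ is an independent $\mathrm{Gamma}(k,1)$ variable.

Define $f'$ in the same way from $Y'$. The distance is at most $\|f-f'\|_1=2\|(f-f')_+\|_1$. The range $t\in[t_0,T]$ gives the first term. Elsewhere use $(f-f')_+\leq f$, together with $\Prob[G<u]\leq u$ and $\Prob[G>u]\leq2^ke^{-u/2}$.
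\end{proof}

\section{Construction and Convergence of the Scheme}
\label{sec:construction}

Here we prove theorem~\ref{thm:upper}. The few largest components are handled by moment matching. In the smallest components, $W_m$ is replaced by its mean. Every other component reads its noise from one coordinate, or \emph{slot}, of a digital net. Slots are assigned according to size, so they change with $\pi$; this is how the scheme escapes theorem~\ref{thm:push}. One uniform variable $s\in[0,1)$ randomizes all the discrete choices. Averaging over $s$ in intervals of length $1/N$ then gives points that are continuous in the parameters.

\subsection{Normalization}

Until the end of the proof, $N=2^L$ with $L$ large. Constants and $o(\cdot)$ terms depend only on $g,\sigma_0,\tau,\theta$. Put
\[
B:=1+\E e^{\tau\sigma_0U_1},\qquad c_0:=1-\E\exp\big(-e^{-\sigma_0|U_1|}\big),\qquad F(w):=\min(1,Bw^{-\tau}).
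\]
For every $m$ and $\sigma\leq\sigma_0$, we have $\E W_m^\tau\leq B$, $\E W_m\leq B$ and $\Prob[W_m>w]\leq F(w)$. By convexity in $u$, also $\E e^{-uW_m}\leq1-c_0u$ for $u\in[0,1]$.

Fix $\beta:=\min(\tau,2)-1$ and $\kappa:=\lceil1/\beta\rceil$, and set
\begin{gather*}
k:=\Big\lceil\frac L{(\log L)^{2/3}}\Big\rceil,\qquad r:=2\Big\lceil\frac L{(\log L)^{1/4}}\Big\rceil,\qquad T:=\frac{4L}{c_0},\\
K:=\big\lceil Le^{\sqrt{\log L}}\big\rceil,\qquad b:=\log\log L,\qquad h(w):=2r+T\one\{w>b\}.
\end{gather*}
For large $L$ we have $k\leq r\leq T\leq K$ and $b\geq B$. Taking logarithms shows that
\begin{align}
\label{eq:sizes}
5^k,\quad\binom{2K+k}k,\quad e^{rb},\quad\Big(\frac{eTb}r\Big)^r\quad\text{are }N^{o(1)},
\qquad\text{and}\qquad\Big(\frac{eTb}{\sqrt{rK}}\Big)^r\leq\frac1N .
\end{align}

Assume for now that $M>K$. There is a unique positive multiple $a$ of the vector $(e^{\sigma\pi_m})_m$ with
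\begin{align}
\label{eq:normalize}
\sum_m\min(a_m,1/K)=1,
\end{align}
and it is continuous in $(\pi,\sigma)$. With $Y_m:=a_mW_m$, we have $Z=Y/|Y|$ and
\begin{align}
\label{eq:laplace}
\E e^{-T|Y|/2}\leq\prod_m\big(1-c_0(T/2)\min(a_m,1/K)\big)\leq e^{-c_0T/2}\leq N^{-2}.
\end{align}
For $s\in[0,1)$, define the \emph{head} $H(s):=\{m:Ka_m>(1+s)/2\}$. By \eqref{eq:normalize}, each head $H$ satisfies
\begin{align}
\label{eq:head}
\#H\leq2K,\qquad\max_{m\notin H}a_m\leq1/K,\qquad\sum_{m\notin H}a_m\leq1 .
\end{align}
The head decreases with $s$. It therefore takes at most $2K+1$ values $H$, each on an interval $I_H$.

\subsection{One digital net for all parameters}

Call the intervals $[(n-1)/N,n/N)$ \emph{cells}. Let $n(s)\in\mathbb F_2^L$ list the first $L$ binary digits of $s$. Define a random function $V$ by letting the $i$th binary digit of $V(s)$ be $\langle G_i,n(s)\rangle+e_i$, where all $G_i\in\mathbb F_2^L$ and $e_i\in\mathbb F_2$ are independent and uniform. Then $V$ is constant on cells, and each $V(s)$ is uniform on $(0,1)$.

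The next estimate is of a standard kind~\cite{DP}. We prove it to make the dependence on the dimension explicit.

\begin{proposition}
\label{prop:net}
Let $V_1,\ldots,V_q$ be independent copies of $V$, with $q\geq1$. For every $\eps>0$,
\[
\E\sup_{I,v}\Big|\int_I\prod_{i=1}^q\one\{V_i(s)<v_i\}\dd s-|I|\prod_{i=1}^qv_i\Big|\leq C_\eps^q\,N^{-1+\eps},
\]
where the supremum is over intervals $I\subset[0,1)$ and $v\in[0,1]^q$.
\end{proposition}
\begin{proof}
We compare the law of $(s,V_1(s),\ldots,V_q(s))$, for uniform $s$, with Lebesgue measure. A dyadic box has \emph{shape} $\ell=(\ell_0,\ldots,\ell_q)$ if its sides have lengths $2^{-\ell_i}$. For $|\ell|\leq L$, let $D_\ell$ be the largest error on a box of shape $\ell$.

The digits identifying the box are an affine function of $n(s)$. If this function has rank $|\ell|-c$, then $D_\ell\leq(2^c-1)2^{-|\ell|}$. Here $2^c-1$ counts the nontrivial linear combinations of its rows that vanish. A combination involving a random row vanishes with probability $1/N$, and the others never vanish. Hence $\E D_\ell\leq1/N$.

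At the cost of a factor $2$, take $I=[0,v_0)$. By passing to limits, take all $v_i<1$. Binary expansion splits $\prod_{i=0}^q[0,v_i)$ into dyadic boxes, at most one of each shape. For such a box with $|\ell|>L$, let $i$ be the first index with $\ell_0+\cdots+\ell_i>L$. The box lies in a dyadic box of shape
\[
\ell'=(\ell_0,\ldots,\ell_{i-1},\ L-\ell_0-\cdots-\ell_{i-1},\ 0,\ldots,0)
\]
whose $i$th side contains $v_i$. Given $v$, this larger box is determined by $(\ell',i)$, and both measures give it mass at most $1/N+D_{\ell'}$.

The total error is thus at most $(q+2)\sum_{|\ell|\leq L}(1/N+D_\ell)$. The number of terms is at most $\sum_\ell2^{\eps(L-|\ell|)}=N^\eps(1-2^{-\eps})^{-q-1}$.
\end{proof}

\begin{definition}[Slots]
A \emph{slot} is a pair of integers $\iota=(j,i)$ with \emph{level} $0\leq j\leq\kappa L$ and \emph{position} $1\leq i\leq2^{j+4}$. A nonempty set $\Lambda$ of slots is \emph{admissible} if
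\[
\sum_j2^{-j}\max\{i:(j,i)\in\Lambda\}\leq16,\qquad\text{where }\max\emptyset:=0 .
\]
\end{definition}

Give each slot an independent copy $V_\iota$ of $V$. For $w\in\R_+^\Lambda$, let $D_\Lambda(w)$ be the supremum in proposition~\ref{prop:net} for the functions $(V_\iota)_{\iota\in\Lambda}$, restricted to $v_\iota\leq F(w_\iota)$. Define
\begin{align*}
\Gamma&:=\sum_{\Lambda\text{ admissible}}\ \Big(\prod_{(j,i)\in\Lambda}2^{2-j}\Big)\int_{\R_+^\Lambda}D_\Lambda(w)\prod_{\iota\in\Lambda}h(w_\iota)\dd w,\\
\Gamma'&:=\frac1N\sum_{(j,i)}2^{2-j}\max_s\big(B/V_{j,i}(s)\big)^{1/\tau}.
\end{align*}
Neither quantity involves $M$, $\pi$ or $\sigma$.

\begin{proposition}
\label{prop:gamma}
$\E(\Gamma+\Gamma')\leq N^{-\theta+o(1)}$.
\end{proposition}
\begin{proof}
Each maximum in $\Gamma'$ has expectation at most $\int_0^\infty\min(1,NBw^{-\tau})\dd w\leq CN^{1/\tau}$. So $\E\Gamma'\leq CLN^{1/\tau-1}$.

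For $\Gamma$, choose $\gamma\in(\theta,1-1/\tau)$ and $\eps>0$ with $\gamma(1-\eps)=\theta$. Bounding the two terms of $D_\Lambda(w)$ separately gives $\E D_\Lambda(w)\leq2\prod_\iota F(w_\iota)$. Taking a weighted geometric mean with proposition~\ref{prop:net} gives
\[
\E D_\Lambda(w)\leq N^{-\theta}\prod_{\iota\in\Lambda}CF(w_\iota)^{1-\gamma}.
\]
The function $F^{1-\gamma}$ is integrable, $r=o(L)$ and $b\to\infty$. Hence $\rho:=4C\int_0^\infty hF^{1-\gamma}=o(L)$, and
\[
\E\Gamma\leq N^{-\theta}\sum_{\Lambda\text{ admissible}}\ \prod_{(j,i)\in\Lambda}\rho2^{-j}.
\]
Let $u>\rho$. Multiply each term by $\exp\big(16u-u\sum_j2^{-j}\max\{i:(j,i)\in\Lambda\}\big)\geq1$, and then sum over all sets of slots. The sum factors over levels. Grouping by the largest position at each level bounds it by
\[
e^{16u}\prod_{j=0}^{\kappa L}\Big(1+\sum_{i\geq1}\rho2^{-j}(1+\rho2^{-j})^{i-1}e^{-ui2^{-j}}\Big)
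\leq e^{16u}\Big(1+\frac\rho{u-\rho}\Big)^{\kappa L+1}.
\]
For $u=\rho+\sqrt{\rho L}$, this is $e^{o(L)}$.
\end{proof}

From now on we fix a realization of the net with all values in $(0,1)$ and with $\Gamma+\Gamma'\leq N^{-\theta+o(1)}$.

\subsection{Assigning components to slots}

Let $\calA:=\{m:N^{-\kappa}<a_m\leq1/K\}$, $\lambda_m:=\log_2(1/a_m)$ and $\psi(u):=\min(1,(2-|u|)_+)$. The quantity
\[
c_{m,j}:=\sum_{l=1}^m\psi(\lambda_l-j)
\]
is a continuous count of the components up to $m$ whose size is about $2^{-j}$. For $m\in\calA$ and $s\in[0,1)$, assign the slot $\iota_m(s):=(j,i)$, where
\[
j:=\lfloor\lambda_m+s\rfloor,\qquad i:=\lfloor c_{m,j}+s\rfloor .
\]

\begin{proposition}
\label{prop:slots}
Fix $(\pi,\sigma)$.
\begin{enumerate}
\item For each $s$, the $\iota_m(s)$ are distinct slots, and every nonempty set of them is admissible.
\item As $s$ varies, each slot $(j,i)$ is used by at most two components $m$. Each of them has $a_m\leq2^{1-j}$.
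\item Each map $s\mapsto\iota_m(s)$ changes value at most three times, and takes each value on an interval.
\end{enumerate}
\end{proposition}
\begin{proof}
If $m$ uses level $j$, then $|\lambda_m-j|<1$. This gives $a_m\leq2^{1-j}$, $\log_2K-1<j\leq\kappa L$ and $\psi(\lambda_m-j)=1$. So the numbers $c_{m,j}$ of the components that use level $j$ are at least $1$, and at least $1$ apart. This proves distinctness. It also proves part 2, because position $i$ requires $|c_{m,j}-i|<1$.

Positions used at level $j$ are at most $c_{M,j}+1\leq2c_{M,j}$. Summing a geometric series for each component gives
\[
\sum_{j>\log_2K-1}2^{-j}c_{M,j}\leq\sum_l8\min(a_l,1/K)=8 .
\]
Thus the positions are in range and admissibility holds. For part 3, the level is monotone in $s$ and changes at most once. The same is true of the position within a level.
\end{proof}

Let $u_m(v):=\inf\{u:\Prob[U_m>u]\leq v\}$. For $m\in\calA$, set
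\[
\hat W_m(s):=\exp\big(\sigma\,u_m(V_{\iota_m(s)}(s))\big).
\]
Then
\begin{align}
\label{eq:quantile}
\hat W_m(s)>w\quad\Longleftrightarrow\quad V_{\iota_m(s)}(s)<\Prob[W_m>w].
\end{align}
In particular $\hat W_m(s)\leq(B/V_{\iota_m(s)}(s))^{1/\tau}$. Part 2 of proposition~\ref{prop:slots} now gives
\begin{align}
\label{eq:maxima}
\frac1N\sum_{m\in\calA}a_m\max_s\hat W_m(s)\leq\Gamma'.
\end{align}

The next statement is a Koksma--Hlawka inequality for this assignment. Write $\partial_A$ for the mixed derivative taken once in each variable of $A$.

\begin{proposition}
\label{prop:KH}
Let $f$ be a vector valued function on $\R_+^{\calA}$ whose entries are finite sums of products of continuous, piecewise $C^1$ functions of one variable. Suppose that $|\partial_Af(w)|\leq C_f\prod_{m\in A}a_mh(w_m)$ for every nonempty $A\subset\calA$, wherever the derivative exists. Then, for every interval $I\subset[0,1)$,
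\[
\Big|\int_If(\hat W(s))\dd s-|I|\,\E f(W_{\calA})\Big|\leq C_f\,\Gamma .
\]
\end{proposition}
\begin{proof}
The fundamental theorem of calculus in each variable gives
\[
f(y)=f(0)+\sum_{A\neq\emptyset}\int_{\R_+^A}\partial_Af(w_A,0)\prod_{m\in A}\one\{y_m>w_m\}\dd w_A .
\]
Insert this in both terms. Fubini's theorem applies because $hF$ is integrable. For each $A$, split $I$ according to the value of $(\iota_m(s))_{m\in A}$. By proposition~\ref{prop:slots}, each part is an interval, on which the slots are distinct and form an admissible set $\Lambda$. By \eqref{eq:quantile} and the independence of the $W_m$, this part contributes an error of at most
\[
C_f\Big(\prod_{(j,i)\in\Lambda}2^{1-j}\Big)\int D_\Lambda(w)\prod_{\iota\in\Lambda} h(w_\iota)\dd w .
\]
Each slot has at most two users, so each $\Lambda$ arises at most $2^{\#\Lambda}$ times.
\end{proof}

\subsection{The components outside the head}

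Let $\chi_m:=\min(1,(N^\kappa a_m-1)_+)$. For $m\notin H(s)$, define
\begin{align}
\label{eq:tail}
\hat Y_m(s):=a_m\big(\chi_m\hat W_m(s)+(1-\chi_m)\E W_m\big).
\end{align}
If such an $m$ is not in $\calA$, then $\chi_m=0$ and the first term is omitted.

Proposition~\ref{prop:KH} cannot be used directly on $\calP$. Each derivative of $\calP$ may cost a factor of order $T$, whereas $h=o(T)$ on $[0,b]$. We get around this by a Taylor expansion of a sum with small variance, with an even power as remainder. This device comes from the study of limited independence~\cite{GKM}.

\begin{proposition}
\label{prop:tail}
For every head $H$, interval $I\subset I_H$ and $t\in[0,T]$,
\[
\Big|\int_I\calP(t\hat Y_{H^c}(s))\dd s-|I|\,\E\calP(tY_{H^c})\Big|\leq N^{-\theta+o(1)}.
\]
\end{proposition}
\begin{proof}
All indices $m$ lie outside $H$, so \eqref{eq:head} applies. Put $\tilde W_m:=\chi_mW_m+(1-\chi_m)\E W_m$.

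First we replace $W$ by $\tilde W$. Since $|\Poi'|\leq2$ and $|\Poi''|\leq4$,
\[
|\Poi(u+v)-\Poi(u)-v\,\Poi'(u)|\leq4\min(|v|,v^2)\leq4|v|^{1+\beta}.
\]
Expand about the common mean $u=ta_m\E W_m$ to get
\[
|\E\Poi(ta_mW_m)-\E\Poi(ta_m\tilde W_m)|\leq C(Ta_m)^{1+\beta}.
\]
The left side vanishes unless $a_m<2N^{-\kappa}$. By independence, the replacement changes $\E\calP$ by at most $CT^2N^{-\kappa\beta}\leq CT^2/N$.

Next we factor $\calP((ta_mw_m)_m)=e^{-tS(w)}\Phi(w)$, where
\[
S(w):=\sum_ma_m\min(w_m,b)\in[0,b],\qquad
\Phi_\alpha(w):=\prod_m\frac{(ta_mw_m)^{\alpha_m}}{\alpha_m!}\,e^{-ta_m(w_m-b)_+}.
\]
With $\delta:=r/T\leq1$, we have $|\partial_A\Phi|\leq\delta^{-k}\sum_\alpha\delta^{|\alpha|}|\partial_A\Phi_\alpha|$. Extend this sum to all multi-indices, so that it factors over $m$. A factor with $m\notin A$ equals
\[
\exp\big(\delta ta_mw_m-ta_m(w_m-b)_+\big)\leq e^{rba_m}.
\]
A factor with $m\in A$ is at most this quantity times $a_m(\delta t+t\one\{w_m>b\})$. So for every $A$, including the empty set,
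\begin{align}
\label{eq:Phi}
|\partial_A\Phi(w)|\leq(T/r)^ke^{rb}\prod_{m\in A}a_m\big(r+T\one\{w_m>b\}\big).
\end{align}
The prefactor is $N^{o(1)}$ by \eqref{eq:sizes}.

Now let $\bar S:=\E S(\tilde W)$, and define
\[
f_n(w):=\frac{t^n(S(w)-\bar S)^n}{n!},\qquad Q:=e^{-t\bar S}\sum_{n=0}^{r-1}(-1)^nf_n .
\]
Since $r$ is even and $S,\bar S\geq0$, Taylor's theorem gives $|e^{-tS}-Q|\leq f_r$. Hence
\begin{align}
\label{eq:sandwich}
|e^{-tS}\Phi-Q\Phi|\leq N^{o(1)}f_r\qquad\text{everywhere.}
\end{align}
For $n\leq r$, we also have
\[
|\partial_Af_n|\leq\frac{(Tb)^n}{n!}\prod_{m\in A}ra_m\leq\Big(\frac{eTb}r\Big)^r\prod_{m\in A}ra_m .
\]
By \eqref{eq:sizes}, \eqref{eq:Phi} and the product rule, the mixed derivatives of both $Q\Phi$ and $f_r$ are at most $N^{o(1)}\prod_{m\in A}a_mh(w_m)$. This bound survives the substitution $w_m\mapsto\chi_mw_m+(1-\chi_m)\E W_m$, because $\chi_m\leq1$ and $\E W_m\leq b$. After that substitution only variables in $\calA$ remain. Proposition~\ref{prop:KH} therefore applies to both functions, with error $N^{o(1)}\Gamma$.

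Using \eqref{eq:sandwich} in the integral and in the expectation, the total error is at most
\[
CT^2/N+N^{o(1)}\big(\Gamma+\E f_r(\tilde W)\big).
\]
It remains to bound the last expectation. Since $\sum_ma_m^2\leq1/K$, Hoeffding's lemma gives, for $u>0$,
\[
\E f_r(\tilde W)\leq(T/u)^r\,\E\cosh\big(u(S(\tilde W)-\bar S)\big)\leq(T/u)^re^{u^2b^2/(8K)}.
\]
For $u=\sqrt{rK}/b$, this is at most $1/N$ by \eqref{eq:sizes}.
\end{proof}

\subsection{The head}

We use Tchakaloff's theorem in the following form~\cite{BT}. Given $D$ integrable functions on a probability space, some probability measure with at most $D+1$ atoms gives them the same integrals.

Let $\clip(y):=y\min(1,N/|y|)$. For a nonempty index set $H$ with $\#H\leq2K$, let $\eta_\vartheta$ be the law of $\clip(Y_H)$. It depends on $\vartheta:=((a_m)_{m\in H},\sigma)\in(0,\infty)^H\times(0,\sigma_0]$.

\begin{proposition}
\label{prop:head}
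There are probability measures $\hat\eta_\vartheta$ on a fixed countable list of points of $(0,\infty)^H$, with masses continuous in $\vartheta$, such that each $\hat\eta_\vartheta$ has at most $N^{o(1)}$ atoms and
\[
\sup_{0\leq t\leq T}\Big|\int\calP(ty)\dd(\eta_\vartheta-\hat\eta_\vartheta)\Big|\leq\frac2N .
\]
\end{proposition}
\begin{proof}
First fix $\vartheta$. For $|\alpha|=n\leq k$,
\[
\calP_\alpha(ty)=\phi_{t,n}(|y|)\,\frac{n!}{\alpha!}\Big(\frac y{|y|}\Big)^\alpha,\qquad\phi_{t,n}(u):=\frac{e^{-tu}(tu)^n}{n!}.
\]
Cover $(0,N]$ by $(0,1/T]$ and $O(L)$ disjoint intervals of the form $(c,2c]$. For each such interval $J$, consider the complex disc with the same center and radius $|J|$. On the first disc, $|tu|\leq3/2$. On the others, $|u|\leq5\,\mathrm{Re}\,u$. So $|\phi_{t,n}|\leq5^k$ on all of them. By Cauchy's estimate, the Taylor polynomial of degree $3L$ approximates $\phi_{t,n}$ on $J$ within $5^kN^{-3}$.

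Apply Tchakaloff's theorem to the functions
\[
\one\{|y|\in J\}\,|y|^i\,(y/|y|)^\alpha,\qquad 0\leq i\leq3L,\quad|\alpha|\leq k .
\]
There are $O(L^2)\binom{2K+k}k=N^{o(1)}$ of them. The resulting measure $\eta'_\vartheta$ has error at most $2(k+1)5^kN^{-3}\leq1/N$ for all $t\leq T$.

Next, $\int\calP(ty)\dd\eta_\vartheta$ is jointly continuous in $(t,\vartheta)$ by dominated convergence. So each $\vartheta$ has a neighborhood on which this integral differs from its value at $\vartheta$ by at most $1/N$, for all $t\in[0,T]$. The parameter space has covering dimension $\#H+1$. This cover therefore has a subordinate countable, locally finite partition of unity $(\omega_l)$ with at most $\#H+2$ nonzero terms at each point. Let $\vartheta_l$ be the center of a neighborhood containing the support of $\omega_l$. Then $\hat\eta_\vartheta:=\sum_l\omega_l(\vartheta)\eta'_{\vartheta_l}$ has the required properties.
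\end{proof}

\subsection{The points and their error}

\begin{definition}[Slot scheme]
Cut each $I_H$ into consecutive intervals, called \emph{pieces}, with lengths proportional to the masses of $\hat\eta_\vartheta$ in the order of the fixed list. On each piece, let $\hat Y_H(s)$ be the corresponding atom. If $H$ is empty, $I_H$ is a single piece. Define the other coordinates of $\hat Y(s)$ by \eqref{eq:tail}, and set
\[
\zeta(s):=\frac{\hat Y(s)}{|\hat Y(s)|},\qquad z^{(n)}:=N\int_{(n-1)/N}^{n/N}\zeta(s)\dd s,\qquad\hat\nu:=\frac1N\sum_{n=1}^N\delta_{z^{(n)}} .
\]
\end{definition}

\begin{proposition}
\label{prop:scheme}
For $M>K$, the points $z^{(n)}$ are continuous in $(\pi,\sigma)$, and $\dist_k(\nu_{\pi,\sigma},\hat\nu)\leq N^{-\theta+o(1)}$.
\end{proposition}
\begin{proof}
The numbers $a_m$, $c_{m,j}$, $\E W_m$ and the masses of $\hat\eta_\vartheta$ are continuous in the parameters. Fix a parameter value. For all but countably many $s$, the head, the selected atom and the rounded values defining the slots are constant near that value. A component outside the head can then enter or leave $\calA$ only at $a_m=N^{-\kappa}$. There $\chi_m=0$, and $\hat W_m$ is bounded because the net takes finitely many values. So $\zeta(s)$ is continuous at the given parameter for almost every $s$. Dominated convergence gives continuity of $z^{(n)}$.

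For the error, let $s$ be uniform and independent of $Y$, and put $Y^*:=(\clip(Y_{H(s)}),Y_{H(s)^c})$. Clipping changes $Y/|Y|$ by at most $2|Y_{H(s)^c}|/N$. By \eqref{eq:coupling},
\[
\dist_k(Z,Y^*/|Y^*|)\leq2kB/N .
\]
There are at most $N^{o(1)}$ nonempty pieces. Apply proposition~\ref{prop:tail} on each piece, and then proposition~\ref{prop:head} for each head. The product structure of $\calP$ and the independence of $Y_H$ and $Y_{H^c}$ give
\begin{align}
\label{eq:allP}
\sup_{0\leq t\leq T}\Big|\int_0^1\calP(t\hat Y(s))\dd s-\E\calP(tY^*)\Big|\leq N^{-\theta+o(1)}.
\end{align}
Moreover $\E|Y^*|\leq N+B$. Since $|Y^*|\geq\min(|Y|,N)$, \eqref{eq:laplace} gives $\E e^{-T|Y^*|/2}\leq2N^{-2}$. Proposition~\ref{prop:poisson} with $t_0=N^{-2}$ now yields
\begin{align}
\label{eq:zeta}
\dist_k(Z,\zeta(s))\leq N^{-\theta+o(1)}.
\end{align}

It remains to replace $\zeta$ by its cell averages. Discard the cells that are not contained in a single piece. Their total length is at most $N^{-1+o(1)}$. Also discard the set where $|\hat Y(s)|<1/T$. Its measure is at most $e\int_0^1e^{-T|\hat Y(s)|}\dd s$, which is at most $N^{-\theta+o(1)}$ by the entry $\alpha=0$ of \eqref{eq:allP}.

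Within a remaining cell, $\hat Y_m$ changes only when $\iota_m$ does. Let $\delta_n$ be the sum of $a_m\max_s\hat W_m(s)$ over the $m$ whose slot changes in cell $n$. For $s,s'$ in that cell, with $s$ not discarded,
\[
|\zeta(s)-\zeta(s')|\leq\frac{2|\hat Y(s)-\hat Y(s')|}{|\hat Y(s)|}\leq2T\delta_n .
\]
Each component changes slot at most three times, so \eqref{eq:maxima} gives $N^{-1}\sum_n\delta_n\leq3\Gamma'$. Therefore
\[
\sum_n\int_{(n-1)/N}^{n/N}|\zeta(s)-z^{(n)}|\dd s\leq N^{-\theta+o(1)}+6T\Gamma'\leq N^{-\theta+o(1)}.
\]
Combine this with \eqref{eq:coupling} and \eqref{eq:zeta}.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:upper}]
We first extend proposition~\ref{prop:scheme} to $M\leq K$. Append $K$ components with independent noise and with $e^{\sigma\pi_m}=\delta\max_{l\leq M}e^{\sigma\pi_l}$. Apply the scheme, and merge the new categories into the first one. Since $e^{-\sigma_0|U_m|}\leq W_m\leq e^{\sigma_0|U_m|}$, the merged softmax tends to $Z$ in $L^1$ as $\delta\to0$, uniformly in $(\pi,\sigma)$. Choose $\delta$ so that this costs at most $1/N$ in $\dist_k$.

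A smooth partition of unity approximates each continuous $z^{(n)}$ uniformly within $1/N$ by a $C^\infty$ map into the convex set $\Delta_M$. By \eqref{eq:coupling}, this costs at most $k/N$.

Since $(k\log k)/L\to\infty$, we have $R^k/\sqrt{k!}\leq C_R/N$. Run the construction with a slightly larger $\theta$ and apply proposition~\ref{prop:moments}. This proves the theorem for large powers of two. Enlarging $C$ covers the remaining powers of two, with any constant points.

Finally, write a general $N$ as a sum of distinct powers $2^\ell$, and pool the corresponding points. By convexity of total variation, the error is at most $\sum_\ell(2^\ell/N)\,C2^{-\ell\theta}\leq C'N^{-\theta}$.
\end{proof}

\subsection{Comparison of the schemes}

Table~\ref{table:rates} collects the results. For an exponential tail with $\sigma<1$ and unrestricted weights, we have shown only that the optimal exponent lies between $1-\sigma$ and $\min(1,1/\sigma-1)$.

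The slot scheme is an existence result with very large constants. Its samples are reparameterizable, but we have not bounded the derivatives of its points or compared gradients under $q_N$ with those under $p$. Components with unequal covariances, which~\cite{DL} also allows, are not covered by our upper bound.

\begin{table}[h!]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Noise & Pushforward & $e_N^{\rm eq}$ & $e_N^{\rm any}$\\
\hline\hline
Normal, $\sigma>0$ & $\geq c$ & $N^{-1+o(1)}$ & $N^{-1+o(1)}$\\
\hline
Exponential tail, $\sigma<1$ & $\geq c$ & $N^{-(1-\sigma)+o(1)}$ & exponent open\\
\hline
Exponential tail, $\sigma=1$ & $\geq c$ & $\geq c/\log(2N)$ & $\geq c/\log(2N)$\\
\hline
Exponential tail, $\sigma>1$ & $\geq c$ & $\geq c$ & $\geq c$\\
\hline
\end{tabular}
\caption{Best total variation error with $N$ points, in the worst case over the number of components, the logits, and means of norm at most $R\geq1$. The scale $\sigma$ and the radius $R$ are fixed.}
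\label{table:rates}
\end{table}

\begin{thebibliography}{99}

\bibitem{BT} C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem. {\em Proc. Amer. Math. Soc.}, 134, 2006.

\bibitem{DP} J.~Dick and F.~Pillichshammer. {\em Digital Nets and Sequences}. Cambridge University Press, 2010.

\bibitem{DL} J.~Dillon and I.~Langmore. Quadrature compound: An approximating family of distributions. arXiv:1801.03080, 2018.

\bibitem{GP} S.~Gilboa and R.~Peled. Chebyshev-type quadratures for doubling weights. arXiv:1507.01505, 2015.

\bibitem{GSM} T.~Goda, K.~Suzuki, and M.~Matsumoto. A universal median quasi-Monte Carlo integration. arXiv:2209.13186, 2022.

\bibitem{GKM} P.~Gopalan, D.~Kane, and R.~Meka. Pseudorandomness via the discrete Fourier transform. {\em SIAM J. Comput.}, 47, 2018.

\bibitem{HN} F.~J. Hickernell and H.~Niederreiter. The existence of good extensible rank-1 lattices. {\em J. Complexity}, 19, 2003.

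\bibitem{JLP} L.~F. James, A.~Lijoi, and I.~Pr\"unster. Posterior analysis for normalized random measures with independent increments. {\em Scand. J. Statist.}, 36, 2009.

\bibitem{jang} E.~Jang, S.~Gu, and B.~Poole. Categorical reparameterization with Gumbel-softmax. In {\em ICLR}, 2017.

\bibitem{KS} I.~Klebanov and T.~J. Sullivan. Transporting higher-order quadrature rules: Quasi-Monte Carlo points and sparse grids for mixture distributions. arXiv:2308.10081, 2023.

\bibitem{MWY} Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

\bibitem{maddison} C.~J. Maddison, A.~Mnih, and Y.~W. Teh. The Concrete distribution: A continuous relaxation of discrete random variables. In {\em ICLR}, 2017.

\bibitem{Pan} Z.~Pan. Dimension-independent convergence rates of randomized nets using median-of-means. arXiv:2505.13815, 2025.

\bibitem{POH} Z.~Pan, D.~Ouyang, and Z.~He. Uncertainty quantification using importance-sampled quasi-Monte Carlo with dimension-independent convergence rates. arXiv:2603.00843, 2026.

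\bibitem{Schweinsberg} J.~Schweinsberg. Coalescent processes obtained from supercritical Galton--Watson processes. {\em Stochastic Process. Appl.}, 106, 2003.

\bibitem{SW} I.~H. Sloan and H.~Wo\'zniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? {\em J. Complexity}, 14, 1998.

\end{thebibliography}
\end{document}
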